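# EXACT RATES FOR TESTING THE EXISTENCE OF MULTIVARIATE MODES AGAINST SMOOTHER ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a density supported in the unit cube of $\mathbb R^d$, $d\ge2$, and we ask whether the density has more than a fixed number $k$ of modes. The test must hold its level over a sufficiently large Hölder ball of order $\beta<3$, and should have power against densities of some higher smoothness $\gamma$. The smallest detectable size of a mode, measured by its excess mass or by its height, is shown to be of exact order $n^{-\beta/(2\beta+d)}$ when $d\ge3$ and $(n\sqrt{\log n})^{-\beta/(2\beta+2)}$ when $d=2$. In contrast to the univariate case, the rate does not improve with $\gamma$. The lower bound holds for every $\beta>0$. In the plane it rests on a new family of random curves with few mutual intersections. These curves also show that the threshold for detecting an undirected crossing path in an $m\times m$ Gaussian array is of exact order $(\log m)^{-1/2}$.

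*Key words and phrases.* Adaptation, bump hunting, excess mass, minimax testing, multimodality, unpredictable paths.

## 1. Introduction.

A *cluster* of a continuous, compactly supported density $f$ on $\mathbb R^d$ is a connected component $\Omega$ of a set $\{f>\lambda\}$, $\lambda\ge0$. Its *height* is $\max_\Omega f-\lambda$ and its *mass* is $\int_\Omega(f-\lambda)$. Two clusters are either nested or disjoint. The *number of modes* $N(f)$ is the largest number of pairwise disjoint clusters, so that a flat peak counts once.

On the line, much is known about deciding whether an observed mode is real. Silverman (1981) and Müller and Sawitzki (1991) give global tests. Donoho (1988) and Dümbgen and Walther (2008) give lower confidence bounds for $N(f)$ that need no smoothness. Minnotte (1997) tests each mode by its mass, at a bandwidth chosen for that mode. He closes by asking for an overall assessment of the number of modes and for a multivariate version of his test, whose difficulties he expected to be practical rather than conceptual.

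One is free to choose the bandwidth on the line because normal smoothing cannot add modes there. A significant mode of the smoothed density thus indicates a mode of $f$, however rough $f$ may be. In particular, if the alternative has smoothness $\gamma\le2$, modes with height of order $(\log n/n)^{\gamma/(2\gamma+1)}$ can be detected whatever smoothness is assumed under the null hypothesis.

In higher dimensions, two peaks can be joined by a thin bridge that carries almost no probability. Such bridges appear in Hartigan (1988), and they motivate the separation conditions of Chaudhuri and Dasgupta (2010). Burman and Polonik (2009) and Genovese, Perone-Pacifico, Verdinelli and Wasserman (2016) propose tests for candidate multivariate modes. Fasy et al. (2014) and Kim et al. (2016) compare the heights of clusters with the width of a uniform confidence band. Once bias is allowed for, a band valid for $\beta$-Hölder densities certifies modes with height of order

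$$(\log n/n)^{\beta/(2\beta+d)}.\tag{1}$$

Henneuse (2024) shows that this order is critical for recovering modes over piecewise Hölder classes with $\beta\le1$.

The order (1) is dictated by features as narrow as the smoothness class permits. It does not tell us whether a broad, smooth mode is easier to certify, as it is on the line. We show that, for $\beta<3$ and alternatives of any smoothness $\gamma>\beta$, the critical size is

$$\delta_n=\begin{cases}(n\sqrt{\log n})^{-\beta/(2\beta+2)},&d=2,\\ n^{-\beta/(2\beta+d)},&d\ge3.\end{cases}\tag{2}$$

Relative to (1), this saves a factor $(\log n)^{3/2}$ in sample size in the plane and a factor $\log n$ in higher dimensions. Nothing more can be saved, even against an infinitely differentiable alternative that is known in advance and whose peaks and valley have fixed width. Multivariate mode testing therefore suffers the failure of adaptation that Low (1997) found for confidence intervals. The plane is exceptional, since there a mode can be certified at a height below the minimax error for estimating a $\beta$-Hölder density at one point.

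The underlying problem is that of finding a hidden path in noise. For directed paths of length $m$ in the planar lattice, Arias-Castro, Candès, Helgason and Zeitouni (2008) placed the detection threshold between $(\log m)^{-1}(\log\log m)^{-1/2}$ and $(\log m)^{-1/2}$. Chatterjee and Zeitouni (2018), using ideas of Lacoin (2010), extended the upper bound to unknown starting points and undirected paths by iterating a quadratic statistic. Our planar test adapts their iteration. Our test for $d\ge3$ is a percolation scan in the spirit of Arias-Castro and Grimmett (2013). The lower bound for $d\ge3$ uses unpredictable paths of the kind introduced by Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998).

The main new ingredients are in the planar lower bound. One is a random curve whose direction diffuses around the whole circle as the scale decreases. The other is a way to build a bridge along this curve that has mean zero and creates no new modes.

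## 2. Testing modes.

Let $\mathcal H(\beta)$ be the set of densities on $\mathbb R^d$ that vanish outside $[0,1]^d$, whose partial derivatives up to order $b=\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $b$ are Hölder continuous with exponent $\beta-b$ and constant $L$.

A cluster of height exactly $\delta$ is called a *$\delta$-cap*. Distinct $\delta$-caps are disjoint, and we write $N_\delta(f)$ for their number. Every cluster of height at least $\delta$ contains a $\delta$-cap. So does every cluster of mass at least $\delta$, because its volume is at most 1. The problem is to test

$$f\in\mathcal H(\beta),\ N(f)\le k\qquad\text{against}\qquad f\in\mathcal H(\gamma),\ N_\delta(f)\ge k+1 .$$

In describing the test we assume $\beta<\gamma\le3$. This loses nothing when $\beta<3$, since lowering $\gamma$ enlarges $\mathcal H(\gamma)$ once $L$ is multiplied by a constant. Put

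$$\delta=C_*\delta_n,\qquad h=c_1\delta^{1/\beta},\qquad r=c_2\delta^{1/\gamma}.$$

The small constants $c_1,c_2,\dots$ are fixed in the Appendix, and $C_*$ is then taken large.

From the first half of the sample, compute an estimate $\hat f\in\mathcal H(\gamma)$ such that

$$P_f(\|\hat f-f\|_\infty>\varepsilon_n)\le n^{-2}\quad\text{for all } f\in\mathcal H(\gamma),\qquad \varepsilon_n=C(\log n/n)^{\gamma/(2\gamma+d)}.\tag{3}$$

A higher-order kernel estimate has this accuracy by the usual bias bound and Bernstein's inequality [see Giné and Nickl (2016), Chapter 5]. Moving it to the nearest point of a sufficiently fine finite net of $\mathcal H(\gamma)$ changes only the constant. Since $\gamma>\beta$, there is a $\kappa=\kappa(d,\beta,\gamma)>0$ such that, for large $n$,

$$r/h\ge n^{4\kappa},\qquad \varepsilon_n/\delta\le n^{-2\kappa}.\tag{4}$$

If $f$ is only in $\mathcal H(\beta)$, then $\hat f$ may be oversmoothed and some of its modes may be false. Proposition 1 below shows that a false $\delta$-cap forces the set

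$$E=\{x:|f(x)-\hat f(x)|\ge\delta/10\}$$

to contain a connected set of diameter at least $r$. The second half of the sample is used to look for such a set, and an *alarm* is raised if there is evidence of one. We put $\hat N=1$ if there is an alarm and $\hat N=N_\delta(\hat f)$ otherwise. The null hypothesis is rejected if $\hat N>k$.

## 3. Implementation.

From the second half of the data take two disjoint subsamples, with independent Poisson sizes of mean $n/8$. If there are too few observations, raise the alarm. This event has exponentially small probability and is ignored below.

Divide $\mathbb R^d$ into closed cubes of side $h$, called *cells*, and divide each cell into $3^d$ equal subcubes $B$. Let $Z_B$ and $Z'_B$ be the counts of the two subsamples in $B$. Put

$$m_B=\frac n8\int_Bf,\qquad \hat m_B=\frac n8\int_B\hat f,\qquad \sigma^2=\frac{nh^d}8 .$$

*The case $d\ge3$.* Mark a cell if $|Z_B-\hat m_B|>c_3\sigma^2\delta$ for one of its subcubes. A *chain* is a sequence of $\lceil\log n\rceil$ distinct cells meeting $[0,1]^d$, each touching the next. Raise the alarm if at least half the cells of some chain are marked.

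*The case $d=2$.* Let $s_B$ be the sign of $Z_B-Z_B^\circ+\sigma G_B$, where $Z_B^\circ$ is a simulated Poisson variable with mean $\hat m_B$ and $G_B$ is a simulated standard normal. Define $s_B'$ from $Z_B'$ in the same way. For each cell $Q$, with probability $1/2$ let $T_Q$ be a fair sign. Otherwise let $T_Q=s_Bs_B'$ for a uniformly chosen $B\subset Q$. All auxiliary variables are independent.

These signs are combined over nested grids. Let $\Lambda=\kappa\log_2n$, and let $J$ be the largest integer with $2^J\le\Lambda/C_1$, where $C_1\ge10$ is an absolute constant. Cells are squares of order 0. For $j<J$, a square $S$ of order $j+1$ consists of $M_j\times M_j$ squares of order $j$, where $M_j=2^{\lfloor\Lambda/2^{j+1}\rfloor}$. Squares of order $J$ thus have side at most $n^\kappa h$. Write $aS$ for the concentric dilate of $S$ by the factor $a$, and put

$$T_S=\frac{c_4}{M_j\sqrt{\log M_j}}\sum_{\substack{Q,Q'\subset 2S\\|Q-Q'|\ge3}}\frac{T_QT_{Q'}}{|Q-Q'|}.\tag{5}$$

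Here $Q$ and $Q'$ have order $j$, and $|Q-Q'|$ is the maximum-norm distance between their centers, in units of their side. Raise the alarm if $|T_S|\ge n^2$ for some square $S$ of order $J$ that meets $[0,1]^2$.

## 4. Theoretical investigations.

The following conditions are used. All parameters are fixed as $n\to\infty$.

ASSUMPTIONS.

(A1) $d\ge2$, $k\ge1$ and $0<\beta<\gamma$.

(A2) $L$ exceeds a constant depending only on $d,k,\beta,\gamma$.

(A3) $\beta<3$.

The first theorem says that $\hat N$ is a lower confidence bound for the number of modes on the rough class. On the smooth class, it counts all modes whose height is a large multiple of $\delta_n$.

**THEOREM 1.** *Assume* (A1)–(A3). *If $C_*$ is large enough, then for all large $n$,*

$$\sup_{f\in\mathcal H(\beta)}P_f\big(\hat N>N(f)\big)\le\frac1n,\qquad \sup_{f\in\mathcal H(\gamma)}P_f\big(\hat N<N_{2C_*\delta_n}(f)\big)\le\frac1n .$$

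The proof rests on a geometric proposition and a probabilistic one.

**PROPOSITION 1.** *Let $0<\gamma\le3$ and $g\in\mathcal H(\gamma)$, and let $f$ be a continuous, compactly supported density. Let $\delta>0$ and $r=c_2\delta^{1/\gamma}$, with $c_2=c_2(d,\gamma,L)$ small enough. If every connected subset of $\{|f-g|\ge\delta/10\}$ has diameter less than $r$, then $N(f)\ge N_\delta(g)$.*

**PROPOSITION 2.** *Fix $\kappa>0$ and let $n^{-1/2}\le h\le1$. Apply* (5) *to any independent signs $T_Q$, indexed by the planar cells, with means in $[0,1/2]$. There is a constant $C_\kappa$ such that the following hold for large $n$.*

(a) *If all the means are at most $n^{-3\kappa}$, the alarm has probability at most $n^{-2}$.*

(b) *Suppose that $\Gamma\subset[0,1]^2$ is connected, with diameter at least $n^{4\kappa}h$, and that every cell meeting $\Gamma$ has mean at least $C_\kappa/\sqrt{\log n}$. Then the alarm has probability at least $1-n^{-2}$.*

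The second theorem shows that no test does better. It does not require (A3).

**THEOREM 2.** *Assume* (A1) *and* (A2). *There are $c>0$ and infinitely differentiable densities $f_n\in\mathcal H(\gamma)$, each having $k+1$ disjoint clusters of mass at least $c\delta_n$ for large $n$, such that every sequence of tests $\phi_n$ satisfies*

$$E_{f_n}\phi_n\le\sup_{g\in\mathcal H(\beta),\,N(g)\le k}E_g\phi_n+o(1).$$

Under (A1)–(A3), therefore, the minimax sum of the two error probabilities tends to 0 when the $k+1$ modes have size at least $C\delta_n$. It tends to 1 when they are only required to have size $c\delta_n$. This holds whether size means mass or height.

The planar case of Theorem 2 depends on the following result.

**THEOREM 3.** *For every $K\ge1$ there is a $c>0$ with the following property. For small $h$ there is a random curve $\Gamma:[0,1]\to\mathbb C$ satisfying*

$$\tfrac12|s-s'|\le|\Gamma(s)-\Gamma(s')|\le2|s-s'|,$$

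*with $\sup_s|\Gamma(s)-s|$ bounded by a nonrandom quantity tending to 0 with $h$. If $I$ is the number of points of $h\mathbb Z^2$ within $Kh$ of both $\Gamma$ and an independent copy $\Gamma'$, then*

$$E\exp\{cI/\log(1/h)\}\to1\qquad\text{as }h\to0 .$$

**COROLLARY.** *Independent normal variables of unit variance are observed on an $m\times m$ lattice. Either all means are 0, or they equal $\mu>0$ on an unknown self-avoiding nearest-neighbor path from the left side to the right side and 0 elsewhere. The minimax sum of error probabilities tends to 0 if $\mu\ge C/\sqrt{\log m}$ and to 1 if $\mu\le c/\sqrt{\log m}$.*

The paths in the corollary may move in any direction. No lower bound is claimed for directed paths.

## 5. Future directions.

For $\beta\ge3$, Theorem 2 and (1) determine the rate up to a logarithmic factor, but the exact order is left open. Proposition 1 does not extend to $\gamma>3$, because the profile $x^3-\epsilon x$ has a mode whose width is only of the order of the cube root of its height.

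The test was designed to attain the rate, and its constants are not suitable for data analysis. It also reports a single mode whenever the alarm is raised, so in practice one would take the larger of $\hat N$ and a bound obtained from a confidence band. A version that examines each valley separately and is calibrated by simulation would be closer to Minnotte's procedure.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. Notation introduced within a proof is local to that proof.

**PROOF OF PROPOSITION 1.** Choose a maximizer $a_i$ of $g$ in each $\delta$-cap. If $\gamma\le2$, put $p_i=\delta$.

If $\gamma>2$, put $\rho(s)=\{s/(2dL)\}^{1/(\gamma-2)}$ and $P(s)=s\rho(s)^2/4$. Over a distance $\rho(s)$, the Hessian of $g$ changes by at most $s/2$ in operator norm. Also,

$$P(s)\le p\quad\text{implies}\quad s\le Cp^{1-2/\gamma}.\tag{6}$$

Let $-s_i\le0$ be the largest eigenvalue of the Hessian at $a_i$, and put $p_i=\max\{\delta,P(s_i)\}$.

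Let $\Omega_i$ be the component of $\{g>g(a_i)-p_i\}$ containing $a_i$. If $p_i=\delta$, this is the original cap. Otherwise it lies in the ball of radius $\rho(s_i)$ about $a_i$, on which $g$ is strictly concave. In both cases $a_i$ maximizes $g$ on $\Omega_i$, and $\Omega_i$ contains no other $a_j$. The $\Omega_i$ are therefore disjoint.

For small $c_2$ we have two facts.

(i) $g\ge g(a_i)-p_i/10$ on some segment of length $r$ starting at $a_i$.

(ii) If $y\in\Omega_i$ and $|y'-y|\le2r$, then $g\ge\min\{g(y),g(y')\}-p_i/10$ on $[y,y']$.

For $\gamma\le2$, both follow from Taylor's formula, with errors at most $Cr^\gamma$. Now let $\gamma>2$. For (i), move along the top eigenvector. By (6), the loss is at most $Cp_i^{1-2/\gamma}r^2+Cr^\gamma\le p_i/10$.

For (ii), suppose that the Hessian at $y$ has an eigenvalue $s>0$. Move a distance $\rho(s)$ along its eigenvector, in a direction of nonnegative slope. Then $g$ increases throughout and gains at least $P(s)$. The move stays in $\Omega_i$, so $P(s)\le p_i$. By (6), second directional derivatives of $g$ on $[y,y']$ are at most $Cp_i^{1-2/\gamma}$, which gives (ii).

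Write $E=\{|f-g|\ge\delta/10\}$. The segment in (i) has diameter $r$, so it contains a point $b_i\notin E$. Then $b_i\in\Omega_i$ and $f(b_i)>g(a_i)-p_i/5$. Let $\Omega_i'$ be the component of $\{f>g(a_i)-p_i/5\}$ containing $b_i$. We claim that $\Omega'_i\setminus E\subset\Omega_i$.

Join $b_i$ to $y\in\Omega_i'\setminus E$ by a path in $\Omega'_i$, and cut the path into arcs of diameter at most $r/2$. Any run of consecutive arcs contained in $E$ has diameter less than $r$. Hence there are points $b_i=y_0,y_1,\dots,y_t=y$ of $\Omega_i'\setminus E$ with $|y_{l+1}-y_l|\le2r$. Each has $g(y_l)>g(a_i)-3p_i/10$. By (ii) and induction they all lie in $\Omega_i$, proving the claim.

If $\Omega'_j\subset\Omega'_i$ for some $j\ne i$, the claim gives $b_j\in\Omega_i\cap\Omega_j$, which is impossible. So the $\Omega'_i$ are disjoint clusters of $f$. □

**PROOF OF PROPOSITION 2.** By induction, for $S$ of order $j$, $T_S$ is a polynomial of degree at most $2^j$ in the signs of the cells in $3S$. In particular, the two factors in each term of (5) are independent, and $ET_S\ge0$ for every $S$.

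(a) Suppose first that the signs are fair. Then $ET_S=0$, and we show inductively that $ET_S^2\le1$. By the Cauchy–Schwarz inequality, each expectation $E[T_QT_{Q'}T_PT_{P'}]$ arising from the square of (5) is at most 1. It vanishes if one of the four squares is at distance at least 3 from the other three. So each term of (5) is correlated with a bounded number of others, and

$$ET_S^2\le\frac{Cc_4^2}{M_j^2\log M_j}\sum|Q-Q'|^{-2}\le Cc_4^2\le1$$

for a small absolute $c_4$.

Under the hypothesis of (a), the signs in $3S$ number at most $9n^{2\kappa}$. Their likelihood ratio with respect to fair signs is at most $(1+n^{-3\kappa})^{9n^{2\kappa}}\le2$. Thus $P(|T_S|\ge n^2)\le2n^{-4}$, and there are $O(n)$ squares to examine.

(b) Call a square *hit* if it meets $\Gamma$. Let $a_j$ be the least value of $ET_Q$ over hit squares of order $j$. The hit squares of each order are connected under touching.

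Let $S$ be a hit square of order $j+1$, and let $Q_0\subset S$ be a hit square of order $j$. Since $\Gamma$ leaves $2S$, there is a hit square $Q$ at each integer distance up to $M_j/4$ from $Q_0$. For each such $Q$, there is a hit square $Q'$ at each integer distance from 3 to $M_j/4$ from $Q$. All these squares lie in $2S$, and the other terms of (5) have nonnegative means. Therefore

$$a_{j+1}\ge c\,a_j^2\sqrt{\log M_j}\ge c_5a_j^2\sqrt{\Lambda/2^j}.$$

The numbers $b_j=\frac12c_5a_j\sqrt{\Lambda/2^j}$ then satisfy $b_{j+1}\ge b_j^2$. Since $2^J\ge\Lambda/(2C_1)$, a large $C_\kappa$ gives $b_J\ge n^4$, and hence $a_J\ge2n^2$.

We now use hypercontractivity [O'Donnell (2014), Chapter 10]. There is an absolute constant $C_H$ such that $ET^4\le C_H^D(ET^2)^2$ for every polynomial $T$ of degree at most $D$ in independent signs that take each value with probability at least $1/4$. Take $C_1\ge\log_2C_H$. For a hit square of order $J$, the Paley–Zygmund inequality gives

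$$P(|T_S|\ge n^2)\ge P\big(T_S^2\ge\tfrac14ET_S^2\big)\ge\tfrac9{16}C_H^{-2^J}\ge\tfrac12n^{-\kappa}.$$

There are at least $n^{2\kappa}$ hit squares of order $J$ at mutual distances at least 3. Their statistics are independent, so the probability of no alarm is at most $\exp(-n^\kappa/2)$. □

**PROOF OF THEOREM 1.** Condition on $\hat f$, and put $\mu=\sigma^2\delta^2$. Then $\mu=cC_*^{2+d/\beta}$ if $d\ge3$, and $\mu=cC_*^{2+2/\beta}/\sqrt{\log n}$ if $d=2$.

Let $f\in\mathcal H(\beta)$. On each cell, $f-\hat f$ is within $Ch^\beta=Cc_1^\beta\delta$ of a polynomial of degree at most 2. Such a polynomial is determined by its averages over the $3^d$ subcubes. By equivalence of norms, the largest absolute average is at least a constant times its supremum norm on the cell. So, for small $c_1$ and $c_3$,

$$\max_{B\subset Q}|m_B-\hat m_B|\ge2c_3\sigma^2\delta\qquad\text{for every cell }Q\text{ meeting }E.\tag{7}$$

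If instead $f\in\mathcal H(\gamma)$ and $\|\hat f-f\|_\infty\le\varepsilon_n$, then (4) gives

$$|m_B-\hat m_B|\le n^{-2\kappa}\sigma^2\delta\qquad\text{for every }B.\tag{8}$$

In this second situation we also have $N_\delta(\hat f)\ge N_{2\delta}(f)$. Indeed, in a $2\delta$-cap of $f$ at level $\lambda$, the function $\hat f$ reaches $\lambda+3\delta/2$, while it is at most $\lambda+\delta/2$ on the boundary. That cap therefore contains a $\delta$-cap of $\hat f$.

By (3) and Proposition 1, it remains to prove two statements. Under (8), the alarm has probability at most $n^{-2}$. Under (7), if $E$ contains a connected set $\Gamma$ of diameter at least $r$, the alarm has probability at least $1-n^{-2}$.

Let $d\ge3$ and $t=\lceil\log n\rceil$. The cells are marked independently, and $\operatorname{Var}Z_B\le L\sigma^2$. Under (8), Chebyshev's inequality bounds the probability of a mark by $C/\mu$. The alarm then has probability at most $Cn3^{dt}2^t(C/\mu)^{t/2}$. Under (7), a cell meeting $\Gamma$ is unmarked with probability at most $C/\mu$. By (4) some chain consists of such cells, so the alarm fails with probability at most $2^t(C/\mu)^{t/2}$. Both bounds are below $n^{-2}$ when $C_*$ is large.

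Let $d=2$. Then $ET_Q=\frac1{18}\sum_{B\subset Q}(Es_B)^2\in[0,1/2]$. Put $x=|m_B-\hat m_B|$. Up to sign, $Z_B-Z_B^\circ+\sigma G_B$ is distributed as $U+\Pi$, where $\Pi$ is Poisson with mean $x$ and $U$ is independent and symmetric. The density of $U$ is at most $1/\sigma$ everywhere. It is at least $c/\sigma$ on $[-\sigma,\sigma]$, because the non-Gaussian part of $U$ has variance at most $2L\sigma^2$.

Now $|Es_B|=P(|U|<\Pi)$. Since $\sigma\ge1$ for large $n$,

$$E\min(1,\Pi/\sigma)\ge1-Ee^{-\Pi/\sigma}\ge1-e^{-x/(2\sigma)}.$$

It follows that $c\min(1,x/\sigma)\le|Es_B|\le2x/\sigma$. Thus (8) gives $ET_Q\le n^{-3\kappa}$ for all cells, and (7) gives $ET_Q\ge c\mu$ for cells meeting $\Gamma$. Proposition 2 applies when $C_*$ is large. □

The lower bounds use two standard devices. The first is Khas'minskii's lemma, and the second is a form of Esseen's smoothing argument.

**LEMMA 1.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted to $(\mathcal F_a)$, with $E[\sum_{b>a}X_b\mid\mathcal F_a]\le1/4$ for all $a\ge1$. Then $E\exp(\sum X_a)\le1+4E\sum X_a$.*

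PROOF. Use $e^x\le1+2x$, expand the product and condition successively. The terms of degree $l\ge1$ contribute at most $2^{2-l}E\sum X_a$. □

**LEMMA 2.** *Let $0<\omega\le1/6$ and $0\le k\le\omega^{-2}$. Let $\alpha_1,\dots,\alpha_k$ satisfy $|\alpha_i|\le3\omega$ and $P(|\alpha_i|\ge\omega/20\mid\alpha_1,\dots,\alpha_{i-1})\ge1/2$. Suppose that the $|\alpha_i|$ are measurable with respect to a $\sigma$-field $\mathcal G$, given which their signs are independent and fair. Then*

$$E\sup_AP\Big(\sum\alpha_i\in A \bmod 2\pi\Bigm|\mathcal G\Big)\le\frac C{\sqrt{k+1}},$$

*where $A$ ranges over arcs of length $\omega$.*

PROOF. Let $M=\lfloor1/(3\omega)\rfloor$. The indicator of $A$ is at most $2/M$ times a translate of the Fejér kernel of order $M$. So the conditional probability is at most

$$\frac2M\sum_{|m|<M}\prod_i|\cos m\alpha_i|\le\frac2M\sum_{|m|<M}e^{-m^2\sum\alpha_i^2/2}\le\frac C{\sqrt{1+k'}},$$

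where $k'$ counts the $i$ with $|\alpha_i|\ge\omega/20$. The variable $k'$ stochastically dominates a binomial $(k,1/2)$ variable, so $E(1+k')^{-1}\le2/(k+1)$. Jensen's inequality completes the proof. □

**PROOF OF THEOREM 3.** Let $R$ be a large even integer. Put $\omega=R^{-1/2}$, $\ell_j=R^{-j}$ and $J=\lfloor c_0R\rfloor$, where $c_0\le1/100$ is a small absolute constant. All constants in Steps 1–5 are absolute.

*Step 1: Construction.* A *side of generation $j$* is an oriented segment $\sigma=[p,q]\subset\mathbb C$ whose *velocity* $V=(q-p)/\ell_j$ satisfies $\big||V|-1\big|\le5j/R$.

To refine a side of generation $j<J$, attach to each endpoint $v$ a uniform point $\xi_v$ of the unit disc and a reflected walk

$$Y_a^v=\arcsin\sin(U_1^v+\dots+U_a^v),\qquad0\le a\le R.$$

The $U_a^v$ are uniform on $[-\omega,\omega]$, and all these variables are independent. Put $p'=p+\ell_{j+1}\xi_p$, $q'=q+\ell_{j+1}\xi_q$ and

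$$Y_a=\Big(1-\frac aR\Big)Y_a^p-\frac aRY^q_{R-a},\qquad z_a=p'+(q'-p')\frac{a+iY_a}R .$$

The *children* of $\sigma$ are $\sigma_a=[z_{a-1},z_a]$, $1\le a\le R$. With $\eta=\xi_q-\xi_p$, the velocity of $\sigma_a$ is

$$(V+\eta/R)(1+i\Delta_a),\tag{9}$$

where

$$\Delta_a=Y_a-Y_{a-1}=\Big(1-\frac aR\Big)(Y^p_a-Y^p_{a-1})+\frac{a-1}R(Y^q_{R-a+1}-Y^q_{R-a})-\frac{Y^p_{a-1}+Y^q_{R-a}}R .$$

Each step of a reflected walk has conditional density at most $1/\omega$, and one of the first two coefficients above is at least $1/3$. Hence $\Delta_a$ has density at most $3/\omega$. It is also symmetric, with $|\Delta_a|\le2\omega$. By (9) the speed changes by at most $5/R$, so the children are sides of generation $j+1$.

Start from $\Gamma_0(s)=s$. Obtain the polygon $\Gamma_{j+1}$ by refining all sides of $\Gamma_j$ with fresh variables, *two adjacent sides using the same variables at their common vertex*. Each side of $\Gamma_j$ is parametrized affinely by an interval of length $\ell_j$. Put $\Gamma=\Gamma_J$.

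*Step 2: Geometry.* Since $|Y_a|\le\pi/2$, we have $|\Gamma_{j+1}-\Gamma_j|\le3\ell_{j+1}$. Therefore

$$|\Gamma_{j'}-\Gamma_j|\le4\ell_{j+1}\qquad(j'>j).\tag{10}$$

In particular, $|\Gamma(s)-s|\le4/R$.

The turning angle at a new vertex is at most $4\omega$. We have $\Delta_1=U_1^p+O(1/R)$ and $\Delta_R=U_1^q+O(1/R)$. So the two children meeting at an old vertex are tilted by almost the same amount, and the turning angle there changes by only $O(1/R)$. All turning angles are thus at most $4\omega+Cc_0$, which we make less than $1/202$.

Given $s\ne s'$, take the largest $j\le J$ with $|s-s'|\le100\ell_j$. Between $s$ and $s'$ the polygon $\Gamma_j$ turns by at most $1/2$ in total, so $|\Gamma_j(s)-\Gamma_j(s')|\ge0.8|s-s'|$. If $j<J$, the error from (10) is at most $8\ell_{j+1}\le0.08|s-s'|$. This gives the lower Lipschitz bound. The upper bound holds because speeds are at most $1.05$.

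*Step 3: One refinement.* Fix a measure $\nu$ on $\mathbb C$ that gives every disc a mass no greater than its radius. For a side $\sigma$ of generation $j$, let $\sigma^+$ be its $10\ell_{j+1}$-neighborhood, and put

$$u(\sigma)=\nu(\sigma^+)/\ell_{j+1}\le R .$$

For $j<J$ and a nonnegative function $\varphi$ of sides, define

$$\mathcal K\varphi(\sigma)=E\sum_a\varphi(\sigma_a),\qquad X=\sum_au(\sigma_a),\qquad v(\sigma)=EX^2 .$$

Let $B_a$ be the disc of radius $6\ell_{j+1}$ about $p+(a-\frac12)(q-p)/R$. By the bound that gave (10), $B_a$ contains $\tau^+$ whenever $\tau$ is $\sigma_a$ or one of its descendants. These discs lie in $\sigma^+$ and have bounded overlap. Hence

$$\sum_a\nu(B_a)\le C\ell_{j+1}u(\sigma),\qquad X\le CRu(\sigma).\tag{11}$$

We claim that

$$Ee^{cX/R}\le C.\tag{12}$$

By symmetry and the Cauchy–Schwarz inequality, it suffices to treat the children with $a\le R/2$. Condition on $\xi_p$, $\xi_q$ and $Y^q$, and let $\mathcal F_a$ be generated by $U^p_1,\dots,U^p_a$. Apply the similarity taking $p',q'$ to $0,R$, and rescale $\nu$ so as to preserve its bound on discs. The children now form the graph of the linear interpolant $Y(x)$ of the $Y_a$, and

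$$u(\sigma_b)\le CR\,\nu\{(x,y):|x-b|\le2,\ |y-Y(x)|\le C/R\}.$$

Let $b=a+s\le R/2$ with $s\ge6$. Fix $(x,y)$ with $|x-b|\le2$, and put $l=\lceil x\rceil$. Apart from a known term, $Y(x)$ is a nonnegative combination of $Y^p_{l-1}$ and $Y^p_l$ whose coefficients have sum in $[1/3,1]$. Given $\mathcal F_{l-2}$, this pair has density at most $\omega^{-2}$ on a square of side $4\omega$. So $Y(x)$ has conditional density at most $C/\omega$.

Moreover, the event $|y-Y(x)|\le C/R$ is possible only if $Y^p_{l-2}$ lies in a fixed interval of length $C\omega$. By Lemma 2, this has probability at most $C/\sqrt s$ given $\mathcal F_a$. Thus

$$P\big(|y-Y(x)|\le C/R\bigm|\mathcal F_a\big)\le\frac C{R\omega\sqrt s}.$$

The relevant points $(x,y)$ lie in a disc of bounded radius, so $E[u(\sigma_{a+s})\mid\mathcal F_a]\le C/(\omega\sqrt s)$. Using $u\le R$ for $s\le5$, the sum over $s$ is at most $CR$. Lemma 1 now gives (12).

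By (11), $X^2\le CR^3u(\sigma)$. With $c$ as in (12) and $C_2$ large, it follows that

$$E\big[X^2e^{cX/(2R)};\,X>C_2R\log R\big]\le u(\sigma).$$

Splitting expectations at this threshold gives

$$v\le C_2R\log R\;\mathcal Ku+u,\tag{13}$$

$$E\big[e^{\lambda X}-1-\lambda X\big]\le\lambda^2(v+u)\qquad\text{for }0\le\lambda\le(C_2R\log R)^{-1}.\tag{14}$$

*Step 4: Many refinements.* We show that, whenever the left sides are defined,

$$\mathcal K^ku\le Cu\quad(k\ge0),\qquad\mathcal K^kv\le\frac{C\log R}{\omega\sqrt k}\,u\quad(k\ge2).\tag{15}$$

Let $\varphi$ be $u$ or $v$, and let $k\ge1$. Obtain $\tau_a$ from $\sigma_a$ by refining and choosing a uniformly random child, $k-1$ times in succession. Let $V_1,\dots,V_k$ be the successive velocities, starting with that of $\sigma_a$. Then

$$\mathcal K^k\varphi(\sigma)=R^{k-1}\sum_aE\varphi_a(\tau_a),$$

where $\varphi_a$ is $\varphi$ computed with the restriction $\nu_a$ of $\nu$ to $B_a$. Describe a side by its initial point $x$ and its velocity $V$, and put $\Phi_a(V)=\int_{\mathbb C}\varphi_a(x,V)\,dx$.

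In the first refinement, the pair $(\xi_p,\eta)$ has bounded density and $|\eta|\le2$. Changing $\xi_p$, with $\eta$ and all other variables fixed, merely translates $\tau_a$ by $\ell_{j+1}$ times the change. Integrating over $\xi_p$ gives

$$\mathcal K^k\varphi(\sigma)\le\frac{CR^{k-1}}{\ell_{j+1}^2}\sum_a\sup_{V_1}E[\Phi_a(V_k)\mid V_1].\tag{16}$$

For $\varphi=u$, Fubini's theorem gives $\Phi_a\le C\ell_{j+k}\nu(B_a)$. Since $R^{k-1}\ell_{j+k}=\ell_{j+1}$, the first part of (15) follows from (11).

Now let $\varphi=v$, and write $\ell=\ell_{j+k}$ and $\epsilon=\ell/R^2$. We first show that, for every speed $\rho$ allowed in generation $j+k$,

$$\int_0^{2\pi}\Phi_a(\rho e^{i\theta})\,d\theta\le C\ell\log R\;\nu(B_a).\tag{17}$$

Let $P$ be the $10\epsilon$-neighborhood of the union of the children of $[0,\rho\ell]$. A point is within $10\epsilon$ of at most two children, and the law of the refinement commutes with rigid motions. So the left side of (17) is at most

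$$4\epsilon^{-2}E\iint\nu_a(x+e^{i\theta}P)^2\,dx\,d\theta .$$

The set $P$ has area at most $C\ell\epsilon$ and diameter at most $2\ell$. It lies within $10\epsilon$ of a graph with Lipschitz constant $2\omega$. A circle of radius $s\ge C\epsilon$ centered in $P$ crosses such a graph transversally. Hence any circle of radius $s$ centered in $P$ meets $P$ in a set of angular measure at most $C\min(1,\epsilon/s)$.

It follows that the set of $(x,\theta)$ for which $x+e^{i\theta}P$ contains two given points $y,y'$ has measure at most

$$C\ell\epsilon\min\{1,\epsilon/|y-y'|\}\,1\{|y-y'|\le2\ell\}.$$

Summing over dyadic annuli, the integral of this with respect to $\nu(dy')$ is at most $C\ell\epsilon^2\log R$. Integrating over $y\in B_a$ proves (17).

We next show that the direction of $V_k$ is well spread. By (9), the conditional law of $V_{l+1}/V_l$ given the past depends only on $|V_l|$ and is invariant under complex conjugation. Put $\alpha_l=\arg(V_{l+1}/V_l)$ for $1\le l\le k-2$. With $V_1$ fixed, let $\mathcal G$ be generated by the $|\alpha_l|$ and by $|V_1|,\dots,|V_{k-1}|$. Given $\mathcal G$, the signs of the $\alpha_l$ are independent and fair. Each $\alpha_l$ equals $\arctan\Delta+O(1/R)$, where $|\Delta|\le2\omega$ and $\Delta$ has conditional density at most $3/\omega$. So Lemma 2 applies to $\arg V_{k-1}$.

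Consider the last step. Given $V_{k-1}$ and $\Delta$, the variable $V_k$ has density at most $CR^2$ on a disc of radius $C/R$ about $V_{k-1}(1+i\Delta)$. A fixed point lies in this disc only for $\Delta$ in an interval of length $C/R$. Given the past, $V_k$ therefore has density at most $CR/\omega$. Its modulus is within $5/R$ of $|V_{k-1}|$, and its argument is within $3\omega$ of $\arg V_{k-1}$. Consequently, with angles taken modulo $2\pi$,

$$E[\Phi_a(V_k)\mid V_1]\le\frac{CR}\omega E\int_{|\rho-|V_{k-1}||\le5/R}\int_0^{2\pi}\Phi_a(\rho e^{i\theta})\,P\big(|\theta-\arg V_{k-1}|\le3\omega\bigm|\mathcal G\big)\,d\theta\,d\rho .$$

By Lemma 2 and (17), this is at most $C\ell\log R\,\nu(B_a)/(\omega\sqrt k)$. Together with (16) and (11), it proves the second part of (15).

*Step 5: The exponential moment.* Use (13) for $k=0,1$ and (15) for the remaining terms. Since $J\le R=\omega^{-2}$, on generation $j$ we obtain

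$$\mathcal K^{J-j}u\le C_3u,\qquad\sum_{k=0}^{J-j-1}\mathcal K^k(v+u)\le CR\log R\;u .$$

Let $A=2C_3$ and $t=c_6/(R\log R)$. Define functions on the sides of generation $j$ by

$$w_J=tu,\qquad w_j=\mathcal Kw_{j+1}+2A^2t^2(v+u).$$

For small $c_6$, the two preceding bounds give $0\le w_j\le Atu$ for all $j$, and (14) holds with $\lambda=2At$.

For a side $\sigma$ of generation $j<J$, put $Z_\sigma=\sum_aw_{j+1}(\sigma_a)\le AtX$. The function $e^x-1-x$ increases on $[0,\infty)$, so

$$Ee^{2Z_\sigma}\le1+2\mathcal Kw_{j+1}(\sigma)+4A^2t^2(v+u)(\sigma)\le e^{2w_j(\sigma)}.$$

Given $\Gamma_j$, the $Z_\sigma$ for its even-numbered sides are independent, as are those for its odd-numbered sides. The Cauchy–Schwarz inequality gives

$$E\Big[\exp\sum_{\tau\in\Gamma_{j+1}}w_{j+1}(\tau)\Bigm|\Gamma_j\Big]\le\exp\sum_{\sigma\in\Gamma_j}w_j(\sigma).$$

Iterating, we find that, uniformly in $\nu$,

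$$E\exp\Big\{t\sum_{\tau\in\Gamma_J}u(\tau)\Big\}\le e^{AtR}\le e^{C/\log R}.\tag{18}$$

*Step 6: Intersections.* Take the least even $R$ with $\ell_J\le h$. Then $R\to\infty$ as $h\to0$, and $t\ge c/\log(1/h)$.

Condition on $\Gamma'$. Let $\nu$ be Lebesgue measure on the $(2K+5)h$-neighborhood of $\Gamma'$, divided by $C_Kh$. By Step 2, this measure satisfies the bound on discs when $C_K$ is large.

For each lattice point counted by $I$, choose $s$ with $\Gamma(s)$ within $Kh$ of it. Assign to the point all sides $\tau$ of $\Gamma_J$ whose parameter intervals meet $[s-h,s+h]$. There are at least $h/\ell_J$ of them. For each, $\tau^+$ lies in the neighborhood of $\Gamma'$, so $u(\tau)\ge c_K\ell_J/h$. A side is assigned to a number of lattice points bounded in terms of $K$. Hence $\sum_\tau u(\tau)\ge c'_KI$, and (18) proves the theorem. □

**PROOF OF THEOREM 2.** Let $\delta=c_*\delta_n$ with $c_*$ small. Let $m=1/h$ be the largest multiple of 8 not exceeding $\delta^{-1/\beta}$, and put $\mu=n\delta^2h^d$. Then $\mu\le Cc_*^{2+d/\beta}$ if $d\ge3$, and $\mu\le Cc_*^{2+2/\beta}/\sqrt{\log n}$ if $d=2$.

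*Step 1: The alternative.* Let $\chi$ be a smooth unimodal function supported in $[1/16,15/16]$, equal to its maximum 1 on $[1/8,7/8]$. Put $F_0(x)=\prod_i\chi(x_i)$. Let $F_1$ be a sum of $k-1$ fixed smooth, radially decreasing bumps with disjoint supports in $(0,1/16)^d$. Define

$$D(x_1)=\exp\Big\{1-\frac1{1-36(x_1-1/2)^2}\Big\}\quad\text{on }(1/3,2/3),$$

and $D=0$ elsewhere. This function is smooth and log-concave. Put

$$F=F_0(1-\delta D)+F_1,\qquad f_n=F\Big/\int F.$$

On the hyperplane $x_1=1/2$ we have $F\le1-\delta$, while $F=1$ on a box of fixed volume on either side of it. Including the bumps, $f_n$ thus has $k+1$ disjoint clusters of mass at least $c\delta$. Its derivatives are bounded uniformly in $n$, so $f_n\in\mathcal H(\gamma)$ by (A2).

*Step 2: Members of the null hypothesis.* Identify $z\in\mathbb Z^d$ with the *site* $hz$. Consider functions $w:\mathbb Z^d\to[0,C]$ with the following three properties.

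- The *bridge* $\{w=0\}$ is connected by nearest-neighbor edges, and meets both $\{x_1<1/3\}$ and $\{x_1>2/3\}$.
- The *pits*, that is, the sites with $w>1$, are at mutual maximum-norm distances of at least two lattice steps.
- $w=1$ at all sites outside $(1/5,4/5)^d$.

Let $b$ be a smooth log-concave density supported on $[0,1]$ and symmetric about $1/2$. Put $\psi(t)=\int_{|t|}^\infty b$. On $[0,1]$, the functions $\psi(t)$ and $\psi(t-1)=1-\psi(t)$ are monotone and log-concave. Define

$$W(x)=\sum_zw(z)\prod_i\psi(x_i/h-z_i),\qquad G=F_0(1-\delta DW)+F_1 .$$

Derivatives of $W$ of order $l$ are $O(h^{-l})$, and $\delta h^{-\beta}\le1$. So $G/\int G\in\mathcal H(\beta)$ for large $n$, by (A2).

We claim that $N(G)\le k$. The function $G-F_1$ takes its maximum 1 along the edges of the bridge. It suffices to join every point to the bridge by a path along which $G-F_1$ does not decrease, since all superlevel sets of $G-F_1$ are then connected.

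First move each coordinate into $[1/8,7/8]$. This increases $F_0$ and leaves $DW$ unchanged. Within that box, we need a path along which $DW$ does not increase. It is enough to reach either the bridge or the set $\{D=0\}$, because the latter consists there of two boxes, each containing a site of the bridge.

Between consecutive grid values, $W$ is monotone in each coordinate. So we can move $x_2,\dots,x_d$ to grid values, and arrive on an edge parallel to the first axis. If the ends of this edge are a pit and a site with $w=1$, move one lattice step in the $x_2$ direction. Neither end of the new edge is a pit, so $W$ does not increase.

We are now on an edge whose end values are $(1,1)$ or include a 0. On such an edge $W$ is log-concave, and hence so is $DW$. We can therefore move to one of its ends without increasing $DW$. If that end is a pit, move on to a neighboring site.

Finally, from a site with $w=1$, step in the $x_1$ direction away from $1/2$. If the next site is a pit, first take one step in the $x_2$ direction. Neither the site so reached nor its successor is a pit. Neither $D$ nor $W$ increases along these steps, and they end on the bridge or in $\{D=0\}$. This proves the claim.

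*Step 3: The second moment.* Let $w$ be random. Compare the Poisson process of intensity $2^{d+1}nF$ with the mixture of the Poisson processes of intensity $2^{d+1}nG$. For large $n$ each process has at least $2n$ points on average. With probability tending to 1 uniformly, it thus supplies a sample of size $n$ from the corresponding normalized density. It is therefore enough to show that the chi-squared divergence of the mixture from the first process tends to 0.

With primes denoting an independent copy, one plus this divergence equals

$$E\exp\Big\{2^{d+1}n\int\frac{(G-F)(G'-F)}F\Big\}=E\exp\sum_{z,z'}b_{zz'}\{1-w(z)\}\{1-w'(z')\}.\tag{19}$$

The coefficients $b_{zz'}$ are nonrandom, lie in $[0,C\mu]$, and vanish unless $|z-z'|_\infty\le1$.

*Step 4: The case $d\ge3$.* Let $L_j$ be the linear interpolant of independent uniform $[-1,1]$ variables placed at the multiples of $2^j$, independently for different $j$. Put

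$$Y=\sum_{1\le2^j\le m}2^{3j/4}L_j.$$

This function has a bounded Lipschitz constant, and $|Y|\le Cm^{3/4}$. Take two independent copies $Y_2,Y_3$. In lattice units, consider the curve

$$s\mapsto\big(s,\ m/2+Y_2(s),\ m/2+Y_3(s),\ m/2,\dots,m/2\big),\qquad m/4\le s\le3m/4 .$$

Let the bridge consist of the corners of all grid cubes meeting this curve, and use no pits. The exponent in (19) is at most $C\mu I$. Here $I$ counts the integers $s\in[m/4,3m/4]$ at which the curve is within distance $C$ of its independent copy.

Condition on the copy, and let $\mathcal F_s$ be generated by the variables that affect the curve up to time $s$. If $2^j\le t/2$, the variables determining $L_j(s+t)$ are independent of $\mathcal F_s$, and one of them has weight at least $1/2$. So $s+t$ is counted by $I$ with conditional probability at most $Ct^{-3/2}$, which is summable in $t$. The coarsest scale similarly gives $EI\le Cm^{-1/2}$. For small $c_*$, Lemma 1 bounds (19) by $1+Cm^{-1/2}$, as required.

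*Step 5: The case $d=2$.* Take the curve of Theorem 3, with $2h$ in place of $h$ and $K=100$. Shrink it by the factor $1/2$, translate it by $(1/4,1/2)$, and call the result $\Gamma$.

Tile the plane by half-open squares, each containing $12\times12$ sites. In every tile that meets $\Gamma$, choose a site uniformly and independently. Draw through it the horizontal and vertical lattice segments extending 24 steps in each direction. The bridge is the union of these crosses. It is connected, because the crosses of touching tiles intersect.

Let $\pi(z)$ be the conditional probability, given $\Gamma$, that $z$ lies on the bridge. At most five tiles can reach $z$ horizontally and at most five vertically, each with probability at most $1/12$. Hence $\pi(z)\le5/6$.

We compensate for the bridge by digging pits. Toss an independent fair coin at each site. Call $z$ *isolated* if its coin shows heads and those of its eight neighbors show tails. Put

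$$w(z)=\begin{cases}0,&z\text{ on the bridge},\\1+2^9\pi(z)/\{1-\pi(z)\},&z\text{ isolated and not on the bridge},\\1,&\text{otherwise}.\end{cases}$$

For large $n$, this $w$ has the properties required in Step 2. Given $\Gamma$, the variables $1-w(z)$ are bounded and have mean exactly zero. They vanish at distance more than $50h$ from $\Gamma$. They are also independent within each residue class of $\mathbb Z^2$ modulo 101.

Condition on $\Gamma$, $\Gamma'$ and $w'$. The exponent in (19) is then $\sum_za_z\{1-w(z)\}$, where $|a_z|\le C\mu$ and only sites within $100h$ of both curves contribute. Let $I$ be the number of these sites. Apply Hölder's inequality across the residue classes and Hoeffding's lemma within each class. This bounds (19) by

$$E\exp(C\mu^2I).$$

For small $c_*$, we have $C\mu^2\le c/\log\{1/(2h)\}$, with $c$ as in Theorem 3. So (19) tends to 1, and the theorem follows. □

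**PROOF OF THE COROLLARY.** For the upper bound, regard the sites as cells of side $h=1/m$. Take the sign of each observation and, with probability $1/2$, replace it by a fair sign. Use fair signs outside the lattice. Then apply Proposition 2 with $n=m^2$ and $\kappa=1/9$.

For the lower bound, take the curve of Theorem 3 with $h=1/(2m)$ and $K=2$. Dilate it by $2m$ and translate it by $(-\lfloor m/2\rfloor,\lfloor m/2\rfloor)$. For large $m$, the corners of the unit squares that it meets contain a self-avoiding crossing $P$ of the lattice. The likelihood ratio of the resulting mixture has second moment $E\exp(\mu^2|P\cap P'|)$ under the zero-mean hypothesis. By Theorem 3, this tends to 1 when $\mu\le c/\sqrt{\log m}$. □
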